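\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Nearest-Neighbor Uploads and Stability\\ of Coded File Sharing without Altruism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandwidth models of peer-to-peer file sharing predict that the latency stays bounded, or even decreases, as the load grows. For peers that leave on completion and make uniformly random contacts, the missing piece syndrome invalidates such predictions, even with network coding. We prove that planar geometry can restore them. Peers arrive as a Poisson process on a two-dimensional torus with one ordinary seed, send random linear combinations of $K$ chunks to their $L$ nearest peers, and leave as soon as they can decode. For $L$ large enough and $K\ge L^2$, this system is stable at every arrival rate $\lambda$. Suppose also that the predicted population is at least $L^2$. With constant link rates, the mean latency is then asymptotic to the bandwidth bound as $L\to\infty$. With link rates inversely proportional to distance, it is within a factor $16$ of the super-scalable $\lambda^{-1/3}$ law of Baccelli, Mathieu and Norros. Under the same conditions on $L$ and $K$, the infinite plane carries a stationary regime with no seed at all. The direction of the links is essential: if each peer instead downloads from its $L\ge3$ nearest nodes, the torus system is unstable at every arrival rate.
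\end{abstract}

\section{Introduction}

The appeal of peer-to-peer (P2P) file sharing is that each new customer is also a new server. Models that only count bandwidth turn this idea into quantitative laws. When access links are the bottleneck, the latency does not depend on the arrival rate \cite{QS}. When rates depend on the distance between peers, Baccelli, Mathieu and Norros \cite{BMN} found that the latency can decrease with the arrival rate $\lambda$, a property they call super-scalability. For a fixed number of nearest neighbors and TCP-like rates, their fluid computation gives a latency proportional to $\lambda^{-1/3}$.

These laws presuppose that links have something useful to carry. If peers leave as soon as they are done, this can fail completely. Hajek and Zhu \cite{HZ} proved that under uniformly random contacts the population diverges once the arrival rate exceeds the chunk upload rate of the seed. Nearly all peers then lack the same chunk, and neither rarest-first selection nor network coding helps.

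The paper \cite{BMN} ends with the problem of carrying its spatial model to the chunk level. Its authors anticipated growing regional populations that lack a chunk, and stability conditions involving altruism and the density of permanent seeders. We solve this problem for nearest-neighbor overlays of large degree with network coding and many chunks.

\subsection{Contributions}

Each peer uploads random linear combinations to its $L$ nearest peers and leaves on completion. The first three results assume that $L$ exceeds a constant and that the file has $K\ge L^2$ chunks. Neither parameter depends on the load.

\smallskip
{\bf Stability at every load.} On a torus, one seed with the same links as any peer is enough for every arrival rate (Theorem~\ref{t1}). No peer waits after completion or refuses a transfer, and neighbors are chosen without regard to their content or age.

\smallskip
{\bf Super-scalability at the chunk level.} Once the predicted population is at least $L^2$, the fluid formulas of \cite{BMN} give the true mean latency: asymptotically as $L\to\infty$ for constant rates, and up to a factor $16$ for TCP-like rates (Theorem~\ref{t2}). Nothing is assumed about chunk availability.

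\smallskip
{\bf A swarm without a seed.} The infinite plane has a stationary regime in which the file is served forever although no node present ever owns it (Theorem~\ref{t3}). For TCP-like rates, its mean latency is exactly proportional to $\lambda^{-1/3}$.

\smallskip
{\bf The role of orientation.} If each peer downloads from its $L\ge3$ nearest nodes, the fluid formulas are unchanged, but the torus system is unstable for every $\lambda$ and $K$ (Theorem~\ref{t4}). The growing populations anticipated in \cite{BMN} do occur under this rule.

\subsection{Related Work}

The chunkless spatial model was introduced in \cite{BMN}. For fixed pairwise rate functions, its existence and ergodicity in Euclidean space were established in \cite{BMN17}. Chunks were added in \cite{BMNV}, where the analysis assumes that the syndrome is absent and that the collections of different peers are independent and uniform given their sizes.

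The syndrome was identified in \cite{MR} and analyzed in \cite{NRE,HZ}. The remedies that we know to be provably stable at all loads make peers stay after completion \cite{ZH} or forgo some useful transfers \cite{OAN,BW,RPS}. The closest result for greedy peers is due to Westphal \cite{We}, who combines coding with a seed that favors newcomers. His system is stable for $\lambda<K$, in units of the seed's chunk rate, so $K$ must grow with the load. As in \cite{ZH,We}, we exploit the fact that a young peer has many uploads ahead of it.

Random linear coding is due to Ho \emph{et al.} \cite{Ho}. We analyze it by Haeupler's method of following one linear form at a time \cite{Ha}. The bound on in-degrees is Stone's cone argument \cite{St}. Our renormalization adapts the hierarchies of sparse faults of G\'acs \cite{Ga}. The additional difficulty here is that damage accumulates without bound while it waits for repair.

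\section{One-Club Toy Example}

This section is heuristic and is not used in the proofs. Call \emph{club} a population of peers that all lack the same last piece. Under uniform contacts, a large club absorbs nearly all uploads in the system. The missing piece then rarely reaches a newcomer, who alone would stay long enough to spread it.

Now let the club fill a disc of radius $r$ in the plane, and let uploads go to nearest neighbors. Club members mostly send to one another, so the swarm outside is hardly disturbed. That swarm serves the rim of the club with some flux $J$ per unit length. The density inside is about $\lambda t$ at time $t$, so
\[
\frac{dr}{dt}\approx-\frac{J}{\lambda t}.
\]
The club therefore disappears, but only after a time exponential in $r$. On the other hand, creating it requires a failure throughout the disc, which should have probability $e^{-cr^2}$. The area outweighs the radius. This suggests stability, with a latency tail of the form $e^{-c(\ln t)^2}$.

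\section{Nearest-Neighbor P2P Systems}

\subsection{Dynamics}

The domain is a flat square torus of area $1$, with a permanent \emph{seed} at the origin. Peers arrive according to a space-time Poisson process of intensity $\lambda$, called the \emph{rain}, and do not move. A \emph{node} is a peer or the seed, and $\Phi_t$ is the configuration of nodes at time $t$.

The file has size $F$ and consists of $K$ chunks, coded over a fixed finite field $\mathbb F_q$. One may take $q=2$. The content of node $x$ is a subspace $V_x\subset\mathbb F_q^K$. The seed has the whole space and a newcomer has $\{0\}$. A packet sent by $x$ is a uniform vector of $V_x$, and the receiver adds it to its span. A peer leaves at the instant its subspace becomes $\mathbb F_q^K$.

\subsection{Bit Rate Functions}

A link $x\to y$ carries packets at Poisson rate $(K/F)\,g(|x-y|)$, where
\[
g(r)=Cr^{-\alpha},\qquad \alpha\in\{0,1\}.
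\]
Following \cite{BMN}, we call $\alpha=0$ the UDP case and $\alpha=1$ the TCP case. As in the basic model there, no further capacity limit is imposed.

\subsection{Connectivity Limitation}

At all times, each node has a link to each of its $L$ nearest other peers, or to all of them if there are fewer. In the UDP case, a node with $L$ links thus sends packets at total rate $KLC/F$, each to a uniformly chosen neighbor. Choosing the recipient among all peers instead gives the coded model of \cite{HZ}, which is unstable for $\lambda>KLC/F$.

We shall often use that
\begin{equation}\label{deg}
\text{every peer has at most $8L$ incoming links.}
\end{equation}
Indeed, divide the directions at $y$ into six cones of angle $\pi/3$. If $x$ and $x'$ lie in the same cone and $|x'-y|<|x-y|$, then $|x-x'|<|x-y|$. Hence only the $L$ peers closest to $y$ in each cone can link to $y$. With the seed, this makes at most $6L+1$ links.

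\subsection{Stability and Latency}

The process $\Phi_t$ is Markov, and it does not explode because each peer gains a dimension only $K$ times. We call it \emph{stable} if the state without peers has a finite mean return time. This empty state can be reached from every state. A stable system therefore has a unique stationary law, to which it converges in total variation when started empty. In the stationary regime, $\Theta$ denotes the latency of a typical peer, $W=\E\Theta$, and $\beta=\lambda W$ is the mean density of peers.

\section{Mathematical Analysis}

\subsection{Fluid Limit}

We recall the prediction of \cite{BMN}. Suppose that peers are spread evenly with density $\beta_f$ and that all packets are useful. A peer then receives data at rate $LC$ in the UDP case and $2C\sqrt{\pi L\beta_f}$ in the TCP case. Little's law gives
\begin{equation}\label{fluid}
W_f=\frac{F}{LC}\quad\text{(UDP)},\qquad
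W_f=\Big(\frac{F}{2C}\Big)^{2/3}\Big(\frac1{\pi\lambda L}\Big)^{1/3}\quad\text{(TCP)}.
\end{equation}
The predicted population of the torus is $P_f=\lambda W_f$.

\subsection{Dimensional Analysis}\label{units}

Fix $\kappa\in(0,1/200]$ and put
\[
\Lambda=L^{0.6},\qquad m=\kappa K/L.
\]
Take $\ell_0=(\Lambda LC/(\kappa\lambda F))^{1/(2+\alpha)}$ as the unit of length and $\kappa F\ell_0^\alpha/(LC)$ as the unit of time. In these \emph{reduced units}, the rain has intensity $\Lambda$ and a link of length $r$ has packet rate $mr^{-\alpha}$. The parameters $\lambda,F,C$ only determine the side $S=1/\ell_0$ of the torus. A high load is thus the same thing as a large domain.

In reduced units, $W_f=1/\kappa$ for UDP and $W_f$ is of order $L^{2/15}$ for TCP. Moreover $P_f=\Lambda S^2W_f$, so $P_f\ge L^2$ implies $S\ge L^{0.6}$ for large $L$.

\subsection{Stability at Every Load}

\begin{thm}\label{t1}
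There is $L_0=L_0(q)$ such that, for $L\ge L_0$ and $K\ge L^2$, in both the UDP and TCP cases, the system is stable and $W<\infty$ for every $\lambda>0$. If moreover $P_f\ge L^2$, then
\begin{equation}\label{tail}
\PP(\Theta>tW_f)\le e^{-(\ln t)^2}\qquad\text{for all }t\ge L^2.
\end{equation}
\end{thm}

The proof occupies Appendices \ref{local}--\ref{p1} and has three parts. First, by \eqref{deg}, most newcomers cannot finish quickly. The young peers of a small uncrowded disc can therefore hold the file jointly and pass it to the next generation. Second, such a group keeps its surroundings uncrowded, whatever lies further out, provided that it has been working at least half of the time. Third, these facts reduce the system to a noisy automaton on a grid, in which the comparison between area and radius can be made rigorous.

The proof uses only \eqref{deg} and the presence of the links to the $L$ nearest peers. Theorem~\ref{t1} therefore also holds if every link is made bidirectional.

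\subsection{Fluid as an Estimate}

\begin{thm}\label{t2}
For every $\eta>0$ there is $L_1=L_1(q,\eta)\ge L_0$ such that, whenever $L\ge L_1$, $K\ge L^2$ and $P_f\ge L^2$,
\begin{equation}\label{ratio}
\Big|\frac W{W_f}-1\Big|\le\eta\quad\text{(UDP)},\qquad
\frac1{16}\le\frac W{W_f}\le16\quad\text{(TCP)}.
\end{equation}
\end{thm}

The proof, in Appendix~\ref{p2}, shows that almost all links carry useful packets.

\subsection{The Infinite Plane}

Consider the same dynamics on $\mathbb R^2$ without a seed, with formal generator $\cG$. A \emph{seedless regime} is a Poisson rain of peers, marked by their download histories, with two properties. Its law is invariant under translations of space and time. Its configuration process is locally finite and makes $f(\Phi_t)-\int_0^t\cG f(\Phi_s)ds$ a martingale for every
\[
f(\Phi)=\exp\Big(-\sum_{x\in\Phi}\psi(x,V_x)\Big)
\]
with $\psi\ge0$ continuous and compactly supported.

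\begin{thm}\label{t3}
Let $L\ge L_0$ and $K\ge L^2$. There is a finite $w$, depending only on $L,K,q,\alpha$, such that for all $\lambda,F,C>0$ there is a seedless regime with mean latency $W=wW_f$. It satisfies \eqref{tail}, and also \eqref{ratio} if $L\ge L_1$.
\end{thm}

The proof is in Appendix~\ref{p3}.

\subsection{Reversed Links}

\begin{thm}\label{t4}
On the torus, suppose instead that each peer has a link from each of its $L$ nearest other nodes. For all $L\ge3$, $K\ge1$ and $\lambda>0$, in both the UDP and TCP cases, the system started empty satisfies $\liminf_{t\to\infty}|\Phi_t|/t>0$ with positive probability. In particular it is not stable.
\end{thm}

The proof is in Appendix~\ref{p4}. Pushing and pulling are equivalent under uniform contacts \cite{HZ}. In the plane they differ, because the members of a dense club pull only from their immediate vicinity.

\section{Conclusion}

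For large $L$ and $K\ge L^2$, coded uploads to nearest neighbors prevent the missing piece syndrome from destabilizing the swarm. Neither altruism nor a positive density of seeds is needed. The scaling laws \eqref{fluid} hold for the actual packet exchange, in the sense of Theorems \ref{t2} and \ref{t3}. Theorem~\ref{t4} shows that this could not have been read from the fluid model.

Several questions remain open. Our $L_0$ is far above practical degrees, and the proof uses coding in an essential way. We have not proved that $W/W_f\to1$ in the TCP case, that the seedless regime is unique, or that the exponent $2$ in \eqref{tail} is optimal.

\section{Appendix: Local Estimates}\label{local}

Up to Appendix~\ref{p3} we use reduced units, take $L$ large, and assume $K\ge L^2$, so that $m\ge\kappa L$. The letters $c$ and $M$ denote positive constants that depend only on $q$ and $\kappa$ and may change from line to line. We ignore the rounding of quantities that tend to infinity with $L$. \emph{Step} $n$ is the interval $[n,n+1)$, and $\cF_n$ is the history up to time $n$.

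In this appendix and the next, the system starts empty and $S\ge4$, so discs of radius $1$ are Euclidean.

The letter $\mu$ always denotes a nonzero linear form on $\mathbb F_q^K$. As in \cite{Ha}, a node $x$ \emph{knows} $\mu$ if $\mu$ does not vanish on $V_x$. A packet $v$ sent by such a node has $\mu(v)\ne0$ with probability $1-1/q\ge1/2$.

\subsection{Sites}

Put $c_0=(2+100\kappa^{-1}\ln q)^{-1}$. Let $y_j=2^{-j}y_0$, with $y_0$ determined by
\begin{equation}\label{y0}
\sum_{j\ge1}y_j^{1/4}=2^{-21}c_0,
\end{equation}
and let $\delta=y_0/8$. Place on the torus an $N\times N$ square grid of \emph{sites}, with mesh in $[\delta/2,\delta]$ and with one site $o$ at the seed. The \emph{neighbors} of a site are itself and the eight surrounding sites.

The \emph{cell} of a site $z$ is the set of points closest to it. Its \emph{core} is the disc $B(z,\delta)$, and its \emph{zone} is the open disc $B(z,1)$. The zone is divided into \emph{layers}. Layer $0$ is $\{|x-z|\le1-y_0\}$, and layer $j\ge1$ is $\{1-y_{j-1}<|x-z|\le1-y_j\}$. Set
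\[
b_0=L^{0.9},\qquad b_j=Ly_j^{1/4}\quad(j\ge1),
\]
so that $\sum_jb_j\le L/8$. The \emph{mode} of $z$ is the least $j$ such that layer $j$ contains at least $b_j$ peers. It is $\infty$ if there is no such $j$.

To control short TCP links, define
\[
\sigma(x,Y)=\sum_{y\in Y,\ 0<|x-y|\le1/4}|x-y|^{-1}.
\]
The following terms refer to step $n$.
\begin{itemize}
\item A peer is \emph{old} if it is present at time $n$. A peer is \emph{isolated} if no other arrival of the step falls within distance $L^{-0.8}$ of it.
\item A \emph{carrier} is an isolated arrival $u$ of the first quarter of the step with $\sigma(u,\Phi_n)\le L$.
\item A \emph{keeper} of $z$ is a carrier $u$ of step $n-1$ that lies in the core of $z$ and is present at time $n$, with $\dim V_u\le K/3$ and $\sigma(u,\Phi_n)\le2L$.
\end{itemize}
At time $n$, the site $z$ is \emph{clear} if $B(z,3/4)$ contains at most $3b_0$ peers. It \emph{holds} $\mu$ if at least $L^{0.55}$ of its keepers know $\mu$. It is \emph{alive} if it is clear and holds every $\mu$. By convention, $o$ is always alive.

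\subsection{The Rain}

Let $U$ be the set of arrivals of step $n$ in the zone of $z$. Cover the zone by a fixed grid of tiles of side $L^{-1/4}$. The rain is \emph{good} at $z$ if:
\begin{itemize}
\item[(R1)] $|U|\le4\Lambda$;
\item[(R2)] each tile contains at most $2L^{0.1}$ points of $U$;
\item[(R3)] in case $z$ is clear, all but $L^{0.5}$ of its keepers are isolated, and the core of each neighbor contains at least $\delta^2\Lambda/4$ carriers.
\end{itemize}
Given $\cF_n$, this depends only on the rain in the zone.

\begin{lem}\label{rain}
(i) If $z$ is clear, the set $\{x\in B(z,1/2):\sigma(x,\Phi_n)>L\}$ meets every line in a set of length $o(1)$.

(ii) Given $\cF_n$, the rain is good with probability at least $1-e^{-cL^{0.1}}$. This remains true if one prescribed arrival is added.

(iii) If the rain is good, $\sigma(x,U)\le L$ for every isolated $x\in B(z,1/2)$.
\end{lem}
\begin{IEEEproof}
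(i) At most $3b_0+1$ nodes contribute to $\sigma$. Remove from the line the points within $1/L$ of their projections. The integral of $\sigma$ over the rest is $O(b_0\ln L)$. Markov's inequality bounds the length by $O(b_0\ln L/L)$.

(ii) Conditions (R1) and (R2) follow from Poisson tail bounds. Let $z$ be clear. Call an arrival a \emph{clash} if it falls within $L^{-0.8}$ of a keeper or of an earlier point of $U$. Each of the first $4\Lambda$ arrivals is a clash with conditional probability $O(L^{-0.7})$. With the required probability there are thus at most $L^{0.1}$ clashes.

Each clash, and the prescribed arrival, spoils the isolation of $O(L^{0.1})$ arrivals and keepers, by (R2) and because keepers are $L^{-0.8}$ apart. By (i), the number of first-quarter arrivals with $\sigma\le L$ in a given core is Poisson with mean $(1-o(1))\pi\delta^2\Lambda/4$. This gives (R3).

(iii) Summing over the rings of tiles around $x$ gives $\sigma(x,U)\le18L^{0.9}+O(L^{0.6})$.
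\end{IEEEproof}

We use the following consequence of (R1) without further mention. If $B(x,|x-y|)$ lies in the zone and contains at most $L/2$ old peers, then the link $x\to y$ exists during the step for as long as both ends are present. In particular, at a clear site, every node of the core links to every other peer of $B(z,1/2)$.

\subsection{Service Plans}

A \emph{plan} is a family of paths that we single out for the analysis. It is determined by $\cF_n$ and the rain in the zone. It designates at most $L^2$ old peers as \emph{targets}, and a number $1\le k_y\le L$ for each target $y$. For each $\mu$ unknown to $y$ at time $n$, it provides $k_y$ link-disjoint paths to $y$, each with at most three links and starting at a node that knows $\mu$ at time $n$. We require the following.
\begin{itemize}
\item The links lie in the zone and exist from time $n+1/4$ until the step ends or an endpoint leaves.
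\item A path may have a \emph{relay}, an old peer just before the target, which does not depend on $\mu$. No peer is the relay of more than $L$ paths.
\item Every other node before the target is the seed or, if $z$ is clear, an isolated keeper or a carrier in $B(z,1/2)$.
\end{itemize}
The \emph{size} of the plan is $\sum_yk_y$. A path is \emph{broken} if its relay leaves during the step.

If $z$ is alive and clear and the rain is good, the \emph{direct plan} gives each old peer of $B(z,1/2)$ one link from an isolated keeper, or from the seed if $z=o$. The next lemma provides a second plan. Its point is that the service stays inside the zone, however dense the population outside may be.

\begin{lem}\label{plan}
Let $z$ be alive at time $n$ and in a finite mode $j$. Whenever the rain is good, there is a plan whose targets and relays lie in layers $j$ and $j+1$. Let $X$ be its size, with $X=0$ if the rain is not good. If $j=0$, then $X\ge cL^{1.75}$ for good rain. If $j\ge1$, then
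\[
X\le4\Lambda L,\qquad \E[X\mid\cF_n]\ge2^{-8}\Lambda Ly_j^{3/4}.
\]
\end{lem}
\begin{IEEEproof}
Take $z$ as the origin of coordinates.

\emph{Mode $0$.} For a point $v$ of the core, its $b_0$ nearest old peers lie within distance $1-y_0+2\delta=1-3y_0/4$ of $z$. Partition the zone into a constant number $M_0$ of sets of diameter at most $y_0/4$, and put $b'=b_0/(2M_0)$. At least half of these $b_0$ peers lie in sets with more than $b'$ old peers. For such a peer $x$, its $b'$ nearest old peers $y$ lie within $y_0/4$ of it, hence in layers $0$ and $1$. So $v$ has at least $b_0b'/2$ candidate paths $v\to x\to y$.

If $z=o$, let $v$ be the seed and take all its candidates. The size is at least $cL^{1.8}$.

Otherwise, put $\Gamma=L^{1/4}$ and fix $\delta^2\Lambda/4$ carriers $v$ in the core. Choose greedily $b'\Gamma/8$ candidates for each, using each pair $(x,y)$ at most once and each pair $(v,y)$ at most $\Gamma$ times. This is possible: the first rule excludes $O(\Lambda b'\Gamma)=o(b_0b')$ candidates of $v$, and the second excludes at most $b_0b'/8$.

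Each $\mu$ is known to more than $\Gamma$ isolated keepers. Prefix the paths that share $(v,y)$ with distinct such keepers. The paths to each target are then link-disjoint, and there are at most $\Lambda\Gamma\le L$ of them. The size is $c\Lambda b_0\Gamma=cL^{1.75}$.

\emph{Mode $j\ge1$.} The site is clear. Fix a set $P$ of $\lceil b_j\rceil$ old peers in layer $j$. For a carrier $u\in B(0,1/2)$, let $\Delta(u)$ be the closed disc with center $u$ and radius $1-y_{j+1}-|u|$. It lies in layers $0,\dots,j+1$.

If $\Delta(u)$ contains at most $L/2$ old peers, then $u$ links to all of $P\cap\Delta(u)$. Otherwise the $L/2$ old peers nearest to $u$ lie in $\Delta(u)$. At most $L/8$ of them are in layers below $j$, so at least $|P|$ are in layers $j$ and $j+1$. In both cases we can give $u$ exactly $|P\cap\Delta(u)|$ targets in these two layers. Prefix these links with an isolated keeper that knows $\mu$, or with the seed if $z=o$. This is a plan without relays, of size $\sum_u|P\cap\Delta(u)|\le4\Lambda L$.

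For $p\in P$, rotate coordinates so that $p=(|p|,0)$. If $u=(s,t)$ with $1/8\le s\le1/4$ and $|t|\le\sqrt{y_j}/4$, then
\[
|u|+|u-p|\le|p|+5t^2\le1-y_{j+1},
\]
so $p\in\Delta(u)$. This rectangle has area $\sqrt{y_j}/16$. By Lemma~\ref{rain}(i), applied to its horizontal lines, $\sigma(u,\Phi_n)\le L$ on at least half of it. With probability at least $1/2$, an arrival added at $u$ is isolated and the resulting rain is good. The Mecke formula \cite{LP} gives
\[
\E[X\mid\cF_n]\ge|P|\cdot\frac\Lambda4\cdot\frac{\sqrt{y_j}}{32}\cdot\frac12,
\]
which implies the claim.
\end{IEEEproof}

\subsection{Regular Steps}

Put $\gamma=m/(100\ln q)$. Step $n$ is \emph{regular} at $z$ if the rain is good and the following hold.
\begin{itemize}
\item[(P1)] If $z$ is clear, each isolated keeper and each carrier in $B(z,1/2)$ receives at most $K/3$ packets during the step. In particular none of them leaves.
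\item[(P2)] If $z$ is clear, then for each $\mu$ that it holds, fewer than $L^{0.5}$ peers of $B(z,1/2)$ arrive before time $n+1/4$ and are present at time $n+1$ without knowing $\mu$.
\item[(P3)] In each of the two plans, when it is defined, every target $y$ with at most $k_y/2$ broken paths leaves or gains at least $\gamma k_y$ dimensions.
\end{itemize}

\begin{lem}\label{packets}
Condition on $\cF_n$ and on all arrivals of step $n$. For any $r$ sites with disjoint zones and good rain, the probability that the step is irregular at all of them is at most $e^{-cLr}$.
\end{lem}
\begin{IEEEproof}
Assign a form $\mu$ to each zone. A link of length at most $3$ whose sender knows $\mu$ delivers packets with $\mu(v)\neq0$ at rate at least $m/6$. Thin these to rate $m/6$. Add independent points at the same rate whenever the link is absent or its sender does not know $\mu$.

This defines, for each ordered pair of nodes in a common zone, a point process of constant intensity $m/6$. These processes have no common points, so they are independent Poisson processes by Watanabe's characterization \cite{Br}. Call their points \emph{ticks}. At a tick of an existing link, knowledge of $\mu$ passes from the sender to the receiver.

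We show that, at one site, (P$i$) is the first condition to fail with probability at most $e^{-cL}$. Each estimate is a first moment bound over events controlled by independent Poisson variables attached to the zone. For fixed $i$, the estimates therefore multiply over disjoint zones. Since at least $r/3$ of the sites share the same $i$, the lemma follows.

\emph{(P1).} There are at most $L$ peers to consider. By \eqref{deg} and Lemma~\ref{rain}(iii), each receives packets at rate at most $m(3L+4\cdot8L)\le0.175K$. The packet counts are dominated by independent Poisson variables of this mean. Each exceeds $K/3$ with probability at most $e^{-cK}$.

\emph{(P2).} Fix $\mu$ and $L^{0.5}$ receivers that fail to learn it. There are at most $q^K2^L$ choices. At least $L^{1.05}/2$ links join isolated keepers knowing $\mu$ to these receivers, and none of them ticks in the last three quarters of the step. This has probability at most $\exp(-\kappa KL^{0.05}/16)$.

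\emph{(P3).} Fix a plan and a target $y$, and write $k=k_y$. Let $E_\mu$ be the event that (P1) holds, at most half of the paths of $y$ are broken, and $y$ is present at time $n+1$ without knowing $\mu$. An unbroken path transmits $\mu$ if its links tick in successive quarters, starting with the second. These ticks fail to occur with probability at most $3e^{-m/24}$, independently for the $k$ paths. Hence
\[
\PP(E_\mu)\le2^k(3e^{-m/24})^{k/2}\le e^{-km/50}.
\]
A subspace of codimension $h\ge1$ is annihilated by $q^h-1$ nonzero forms. If (P1) holds and (P3) fails at $y$, then $E_\mu$ thus holds for a fraction at least $q^{-\gamma k}/2=e^{-km/100}/2$ of the forms unknown to $y$ at time $n$. By Markov's inequality, this has probability at most $2e^{-km/100}$. Sum over the at most $2L^2$ choices of plan and target.
\end{IEEEproof}

Give a peer $x$ the \emph{weight} $2-\dim V_x/K$ while it is present, and $0$ after it leaves. Suppose that (P3) holds for a plan of size $X$, and let $D$ be the total weight lost by its targets and relays during the step.

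A target with at most half of its paths broken loses at least $\min(1,\gamma k_y/K)=\gamma k_y/K$. Such targets have at most $DK/\gamma$ paths in total. At most $D$ relays leave, so at most $LD$ paths are broken, and the other targets have at most $2LD$ paths. Therefore
\begin{equation}\label{loss}
D\ge c_0X/L.
\end{equation}

\begin{lem}\label{drain}
Put $d_j=2^{-10}c_0\Lambda y_j^{3/4}$ for $j\ge1$, and $d_0=cL^{3/4}$ with $c$ small enough. Consider an $\cF_n$-measurable set of alive sites $z$, with finite modes $j(z)$ and disjoint zones. Let $D_z$ be the weight lost during step $n$ in layers $j(z)$ and $j(z)+1$ of $z$. Then
\[
\E\Big[\exp\Big(L^{-3/4}\sum_z(d_{j(z)}-D_z)\Big)\,\Big|\,\cF_n\Big]\le1.
\]
\end{lem}
\begin{IEEEproof}
Let $\xi_z=\min(1,c_0L^{-7/4}X_z)$, with $X_z$ from Lemma~\ref{plan}. The truncation has no effect in modes $j\ge1$. By that lemma, $\E[\xi_z\mid\cF_n]\ge4L^{-3/4}d_{j(z)}$.

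Let $I_z$ indicate that the rain is good but the step is irregular. By \eqref{loss},
\[
e^{-L^{-3/4}D_z}\le e^{-\xi_z}+(1-e^{-\xi_z})I_z.
\]
Expand the product over $z$ and apply Lemma~\ref{packets}, with $e^{-cL}\le1/2$. Given the rain, the expectation of the product is at most
\[
\prod_z\big(1-\tfrac12(1-e^{-\xi_z})\big)\le\prod_z(1-\xi_z/4).
\]
The $\xi_z$ are independent given $\cF_n$, and the claim follows.
\end{IEEEproof}

\subsection{Noise}

Put $f_0=\Lambda$ and $f_j=\Lambda y_j$ for $j\ge1$, so that arrivals in layer $j$ have rate at most $2\pi f_j$. Let
\[
A_j(s)=L^{0.8}(j+s^{1/4}).
\]
An interval of $s\ge1$ steps is \emph{bad} at $z$ in any of four cases.
\begin{enumerate}
\item $s=1$ and the step is irregular at $z$.
\item For some $j$, layer $j$ receives more than $4\pi f_js+A_j(s)$ arrivals.
\item For some $j$, the sum of $d_j-D_z$, over the steps that begin with $z$ alive and in mode $j$, exceeds $A_j(s)$.
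\item $z=o$, $s=L-1$, and there is $\mu$ such that every step of the interval is regular at $o$, begins with $o$ clear, and ends with $o$ not holding $\mu$.
\end{enumerate}
The point $(z,n)$ is \emph{noisy} if some bad interval at $z$ has its last step in $[n-L,n]$. A finite set of points $(z,n)$ is \emph{thin} if, for each $s\ge2$, it has at most $4(\log_2s)^2$ points at any one site in any time window of diameter $s$.

\begin{lem}\label{noise}
Let $\varepsilon=\exp(-L^{0.04})$. The probability that all points of a given thin set $\Xi$ are noisy is at most $\varepsilon^{|\Xi|}$.
\end{lem}
\begin{IEEEproof}
Fix one of the four cases and a family of triples (site, interval, $j$), with $j=0$ in cases 1 and 4. Suppose that distinct sites have disjoint zones and that intervals at the same site are disjoint. We claim that all these intervals are bad in the specified way with probability at most
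\begin{equation}\label{cost}
\prod\exp\big(-L^{0.05}(j+s^{1/4})\big).
\end{equation}
In case 1, use Lemmas \ref{rain} and \ref{packets} and condition step by step. In case 2, the counts are independent, and a Poisson variable of mean $a$ exceeds $2a+A$ with probability at most $e^{-A}$. In case 3, the product over steps of the exponentials in Lemma~\ref{drain} is a supermartingale, and Markov's inequality applies.

In case 4, fix $\mu$. In each step select $2L^{0.55}$ carriers in the core of $o$. They all become keepers, by (P1) and Lemma~\ref{rain}(iii). So at least half of their links from the seed have no tick in the last three quarters. This has conditional probability at most $(4e^{-m/8})^{L^{0.55}}$. Multiplying over $L-1$ steps and summing over $\mu$ gives $q^Ke^{-cKL^{0.55}}\le e^{-K}$. This proves \eqref{cost}.

Color the sites with a bounded number of colors so that sites of the same color have disjoint zones. If all of $\Xi$ is noisy, at least $c|\Xi|$ of its points share a color and a case. At each site, take the latest such point and select a bad interval that makes it noisy. Discard the points that are not earlier than the first step of this interval, and repeat.

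The selected intervals at a site are disjoint. By thinness, one of length $s$ discards at most $4\log_2^2(s+L)\le Ms^{1/4}\ln^2L$ points. Hence $\sum s^{1/4}\ge c|\Xi|/\ln^2L$. Each point selects at most one interval, described by $s$, $j$, and one of $L+1$ possible last steps. Splitting the exponent in \eqref{cost} into two halves, we bound the probability by
\[
Me^{-cL^{0.05}|\Xi|/\ln^2L}\Big(1+(L+1)\sum_{s\ge1,\,j\ge0}e^{-L^{0.05}(j+s^{1/4})/2}\Big)^{|\Xi|}.
\]
For large $L$ and nonempty $\Xi$, this is at most $\varepsilon^{|\Xi|}$.
\end{IEEEproof}

\subsection{The Local Rule}

Define the \emph{backlog} of $z$ by $Q_z(-1)=0$ and
\[
Q_z(n)=\begin{cases}(Q_z(n-1)-1)^+&\text{if $z$ is alive at time $n$},\\ Q_z(n-1)+1&\text{otherwise.}\end{cases}
\]
Thus $Q_o\equiv0$. In general, $Q_z(n)=0$ means that $z$ is alive at least half of the time in every window ending at $n$. Call $z$ \emph{active} at time $n$ if $Q_z(n)=0$ and $(z,n)$ is not noisy.

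\begin{lem}\label{clear}
If $Q_z(n)=0$ and no bad interval at $z$ has last step $n-1$, then layer $0$ contains at most $2b_0$ peers at time $n$.
\end{lem}
\begin{IEEEproof}
Let $s_j$ be the least $s\ge0$ such that the mode at time $n-s$ exceeds $j$. The system starts empty, so $s_0\le s_1\le\dots\le n$.

Fix $j$. For $i\le j$, let $\tau_i$ count those of the last $s_j$ steps that begin with $z$ alive and in mode $i$. Since $Q_z(n)=0$, we have $\sum_{i\le j}\tau_i\ge s_j/2-2$.

A layer $k\le j$ has fewer than $b_k$ peers at time $n-s_j$, and layer $j+1$ has fewer than $b_{j+1}$ peers at time $n-s_{j+1}$. The weight lost in a layer over a period is at most twice the sum of its initial population and its arrivals. Since cases 2 and 3 do not occur,
\begin{equation}\label{tau}
d_i\tau_i\le L+16\pi f_is_{j+1}+5A_{j+1}(s_{j+1}),\qquad i\le j.
\end{equation}
By \eqref{y0}, and because $f_0/d_0=o(1)$, we have $16\pi\sum_if_i/d_i\le1/16$. Also $\sum_{i\le j}1/d_i\le M2^{3j/4}L^{-0.6}$. Put $u_j=L^{-0.4}s_j$. Dividing \eqref{tau} by $d_i$, summing, and using Young's inequality, we get
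\[
u_j\le\tfrac18u_{j+1}+M2^{3j/4}\big(j+1+u_{j+1}^{1/4}\big)\le\tfrac14u_{j+1}+M2^j.
\]
The sequence $(u_j)$ is bounded, so iteration gives $u_1\le M$, that is, $s_1\le ML^{0.4}$.

Now \eqref{tau} with $j=0$ gives $s_0\le4+ML/d_0\le ML^{1/4}$. The population of layer $0$ at time $n$ is therefore at most $b_0+4\pi\Lambda s_0+A_0(s_0)=b_0+O(L^{0.87})$.
\end{IEEEproof}

\begin{prop}\label{rule}
If $z$ is active at time $n\ge L$, then it is clear and holds every $\mu$ at time $n$, and all its neighbors are alive at time $n+1$.
\end{prop}
\begin{IEEEproof}
Suppose first that a site is clear and holds $\mu$ at the beginning of a regular step. The carriers in the core of any neighbor become keepers, by (P1) and Lemma~\ref{rain}(iii). By (R3) and (P2), at least $\delta^2\Lambda/4-L^{0.5}\ge L^{0.55}$ of them know $\mu$. So every neighbor, including the site itself, holds $\mu$ at the end of the step.

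An active site $z\ne o$ is alive, which is the first claim. For $z=o$, Lemma~\ref{clear} shows that $o$ is clear at times $n-L+1,\dots,n$, and the corresponding steps are regular. Since case 4 does not occur, $o$ holds each $\mu$ at one of these times. By the first paragraph it still holds $\mu$ at time $n$.

Step $n$ is regular, so all neighbors hold every $\mu$ at time $n+1$. Their discs of radius $3/4$ lie in layer $0$ of $z$, which then contains at most $2b_0+4\Lambda\le3b_0$ peers. Hence they are clear.
\end{IEEEproof}

\section{Appendix: Renormalization}\label{renorm}

This appendix uses only the definition of the backlog, Lemma~\ref{noise} and Proposition~\ref{rule}. All times are integers, at least $L$.

\begin{prop}\label{active}
Fix a site $z$ and an integer $s\ge2$. For all large $n$, the site is active at time $n$ with probability at least $1-M\varepsilon$. It is active at no fewer than half of the times $n,\dots,n+s-1$ with probability at least $1-\varepsilon^{c(\ln s)^2}$. The constants do not depend on $N$ or $s$.
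\end{prop}

\subsection{Faults}

Set $R_0=0$, $T_0=2$, and
\[
R_j=6^{7\cdot2^j}T_{j-1},\qquad T_j=2^{j+10}R_j\qquad(j\ge1).
\]
Then $2^{2^j}\le T_j\le e^{M2^j}$. Identify the grid with $\{0,\dots,N-1\}^2$, with $o$ at the corner $(0,0)$, and ignore adjacency across its boundary.

A \emph{$0$-fault} is a single noisy point. The \emph{time} of a fault is the time of its latest point. Two $(j-1)$-faults are \emph{separated} if they have no site in common or if their times differ by more than $3T_{j-1}$. A \emph{$j$-fault} is a union of four pairwise separated $(j-1)$-faults that lie in a common square of $2^j\times2^j$ sites and whose times differ by at most $T_j$.

By induction, a $j$-fault has time diameter at most $2T_j$. Two separated $(j-1)$-faults that share a site are therefore more than $T_{j-1}$ apart in time. So a $j$-fault has exactly $4^j$ points, and at most $4^k$ of them lie at one site in a window of diameter $T_k$. In particular it is thin.

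Let $\nu_j$ be the largest number of possible $j$-faults containing a given point. Choosing one point in each of the three other constituents gives $\nu_j\le(5\cdot4^{j+1}T_j)^3\nu_{j-1}^4$. Hence $4^{-j}\ln\nu_j\le\sum_iM2^i4^{-i}\le M$. This is where the area outweighs the radius. By Lemma~\ref{noise}, for any square of side at most $2^{j+1}$ and any window of at most $T_{j+2}$ times,
\begin{equation}\label{fault}
\PP(\text{some $j$-fault in the square has its time in the window})\le(M\varepsilon)^{4^j}.
\end{equation}

\subsection{Healthy Boxes}

A \emph{$j$-box} is a square of side $2^j$ in the grid, or a corner square $\{0,\dots,k-1\}^2$ in the grid with $0\le k\le2^j$. The $(j-1)$-boxes inside a $j$-box are its \emph{sub-boxes}. Let $Z^+$ be the set of neighbors of sites of $Z$, with the convention $\emptyset^+=\{o\}$. A \emph{move} replaces a box $Z$ by a box $Z'\subset Z^+$ of the same level. Two facts are checked coordinate by coordinate.
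\begin{itemize}
\item[(G1)] If $Z'\subset Z^+$ are $j$-boxes, each sub-box of $Z'$ is one move from a sub-box of $Z$.
\item[(G2)] In a $j$-box, any sub-box can be reached in $2^j$ moves through sub-boxes. One may start from any quadrant if the box has side $2^j$, and from $\emptyset$ if it is a corner square.
\end{itemize}

A $0$-box is \emph{$0$-healthy} at time $n$ if its site, if any, is active. For $j\ge1$, a $j$-box is \emph{synchronized} at time $n$ if all its sub-boxes are $(j-1)$-healthy. It is \emph{$j$-healthy} at time $n$ if it is synchronized at some time $n'\le n$ and no $j$-fault in it has its time in $(n',n]$. The empty box is always healthy.

A $j$-healthy box stays so until the next time of a $j$-fault in it. For $j=0$, this follows from Proposition~\ref{rule}. An interval $[n_0,n_1]$ is a \emph{run} of the $j$-box $Z$ if $Z$ is $j$-healthy at $n_0$ and no $j$-fault in $Z$ has its time in $(n_0,n_1]$.

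\begin{lem}\label{boxes}
Let $\theta_j=1/4-2^{-j-2}$. The following hold for $j$-boxes.

(a) During a run $I$ of $Z$, each site of $Z$ has backlog at most $7R_j$ and is inactive at most $\theta_j|I|+7R_j$ times.

(b) Let $Z'\subset Z^+$. Suppose that at time $n$ the box $Z$ is $j$-healthy and the backlogs in $Z'$ are at most an integer $a\ge0$. If no $j$-fault in $Z$ or in $Z'$ has its time in $(n,n+2a+T_j]$, then $Z'$ is $j$-healthy at time $n+2a+T_j$.

(c) If $j\ge1$ and $Z$ is $j$-healthy at time $n$, then it was synchronized at some time in $(n-R_j,n]$. If moreover no $(j-1)$-fault in $Z$ has its time in that interval, then $Z$ is synchronized at time $n$.
\end{lem}
\begin{IEEEproof}
For $j=0$, (a) is immediate. In (b), the site of $Z'$ is $o$ or has an active neighbor throughout, so its backlog falls to $0$.

Let $j\ge1$, assume the lemma at level $j-1$, and write $T=T_{j-1}$ and $R=R_j$. We call $(j-1)$-faults \emph{small}.

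\emph{Bursts.} Consider an interval of diameter at most $T_j$ that contains the time of no $j$-fault in $Z$. It cannot contain the times of four pairwise separated small faults in $Z$. Taking a maximal family with times more than $3T$ apart, we cover the times of all small faults in the interval by three intervals of diameter $6T$, called \emph{bursts}. Also, if $Z$ has side $2^j$, one of its quadrants has no small fault with time in the interval.

\emph{Proof of (c).} Suppose that $Z$ is synchronized at time $t$ and has no $j$-fault with time in $(t,t+R]$. We show that it is synchronized again in this interval. Let $Y$ be a quadrant without small faults in the interval, or $Y=\emptyset$ if $Z$ is a corner square. Then $Y$ is $(j-1)$-healthy throughout.

Put $s_i=6^{i2^j}T$. Each burst meets at most two of the seven intervals $(t+s_i,t+s_{i+1}]$, $0\le i\le6$, so one of them is free of small faults. At a time $t+s$ with $s\ge T$, the backlogs in $Z$ are at most $7R_{j-1}+s\le2s$. By (b) at level $j-1$, a move begun at time $t+s$ in the free interval yields a healthy sub-box by time $t+6s$. By (G2), starting from $Y$, all sub-boxes are healthy at time $t+s_{i+1}\le t+R$.

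Applying this to the last synchronization time not later than $n$ gives the first part of (c). The second part follows because sub-boxes stay healthy in the absence of small faults.

\emph{Proof of (a).} By (c), the backlogs are at most $7R_{j-1}+R\le7R$. Let $n'$ be a synchronization time, not later than the start of $I$, with no $j$-fault after it up to the end of $I$. Cut $I$ into at most $1+2|I|/T_j$ pieces of at most $T_j/2$ times each.

For a piece $P$, extend it to the left by $R$ and intersect with $(n',\infty)$. Take the three bursts of this interval, extend each to the right by $R$, and remove them from $P$. This removes at most $6R$ times. By (c), $Z$ is synchronized at all remaining times. These form at most four intervals, each a run of every sub-box.

A site is thus inactive at most $\theta_{j-1}|P|+28R_{j-1}+6R\le\theta_{j-1}|P|+7R$ times in $P$. Sum over the pieces and use $14R/T_j\le\theta_j-\theta_{j-1}$.

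\emph{Proof of (b).} A site $z'\ne o$ of $Z'$ has a neighbor in $Z$. By (a) and Proposition~\ref{rule}, it fails to be alive at most $(t'-t)/4+7R$ times in any subinterval $(t,t']$ of the period considered. The recursion for the backlog gives
\[
Q_{z'}(t')\le\big(a-(t'-n)/2\big)^++14R.
\]
From time $n+2a$ on, the backlogs in $Z'$ are therefore at most $14R$.

In the remaining $T_j$ times, the small faults of $Z$ and $Z'$ lie in six bursts. So some interval $(t,t+31R]$ is free of them. By (c), $Z$ is synchronized at time $t+R$. By (G1) and (b) at level $j-1$, $Z'$ is synchronized at time $t+29R+T$. It then stays $j$-healthy to the end of the period.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{active}}

Choose $J$ with $T_{J+1}\le n<T_{J+2}$. For large $n$ we have $2^J\ge N$ and $T_J\ge L$. Suppose that there is no $J$-fault up to time $n$. Starting at time $T_J$, apply Lemma~\ref{boxes}(b) to the corner squares of sides $0,1,\dots,N$. Backlogs at time $t$ are at most $2t$, so the whole grid is $J$-healthy by time $6^NT_J\le n$.

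Take nested boxes $\{z\}=Z_0\subset\dots\subset Z_J$, where $Z_i$ has side $\min(2^i,N)$. By Lemma~\ref{boxes}(c), health at time $n$ passes from $Z_{i+1}$ to $Z_i$ unless an $i$-fault in $Z_{i+1}$ has its time in $(n-R_{i+1},n]$. By \eqref{fault}, for $j\le J$,
\[
\PP(Z_j\text{ is not $j$-healthy at time }n)\le\sum_{i\ge j}(M\varepsilon)^{4^i}.
\]
The case $j=0$ is the first claim.

For the second, choose $j$ with $T_j\le s<T_{j+1}$, so that $4^j\ge c(\ln s)^2$. By \eqref{fault} again, $[n,n+s-1]$ is a run of $Z_j$ with probability at least $1-(M\varepsilon)^{4^j}$. In such a run, $z$ is inactive at most $s/4+7R_j\le s/2$ times.\hfill$\square$

\section{Appendix: Proof of Theorem \ref{t1}}\label{p1}

From a state with a bounded number of peers, the system empties within one step with probability bounded below. Indeed, there may be no arrival, and the seed always has a link to its nearest peer. By the renewal theorem, stability follows if the population at time $n$ is below some constant with probability bounded away from $0$ for all large $n$.

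\emph{Case $S\ge4$.} By (P3) for the direct plan, an old peer in the cell of $z$ leaves or gains $\gamma$ dimensions in each step that begins with $z$ active. It therefore leaves after $\lceil K/\gamma\rceil=O(L)$ such steps.

Choose $s$ large and apply Proposition~\ref{active} to all $N^2$ sites. For large $n$, with probability at least $1/2$, all peers present at time $n$ have left by time $n+s$. The population at that time is then at most the number of arrivals in $s$ steps. This proves stability.

Now let $s\ge L^2/2$. The peers that arrive in the cell of $z$ during step $n-1$ all have latency at most $s+1$, except on an event of probability $\varepsilon^{c(\ln s)^2}$. Their number is Poisson with mean at least $1$. Apply the Cauchy--Schwarz inequality and let $n\to\infty$. In the stationary regime this gives
\begin{equation}\label{tail2}
\PP(\Theta>t)\le\exp\big(-L^{0.03}(\ln t)^2\big),\qquad t\ge L^2.
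\end{equation}
Hence $W<\infty$. Since $W_f\ge1$ in reduced units, and $P_f\ge L^2$ implies $S\ge4$, we also obtain \eqref{tail}.

\emph{Case $S<4$.} All distances are below $3$. Suppose that at least $b_0$ peers are present. Use as relays the $b_0$ peers nearest to the seed, and give each its $b_0-1$ nearest old peers as targets. If the step has at most $L/2$ arrivals, this is a plan on the whole torus, of size $b_0(b_0-1)$.

The estimate for (P3) and inequality \eqref{loss} apply unchanged. So a weight of at least $cL^{0.8}$ is lost with probability at least $1/2$. The weight added is twice a Poisson variable of mean at most $16L^{0.6}$. Above the level $2b_0$, the increments of the total weight are thus bounded by variables with a uniformly negative mean and uniform exponential moments. The expected weight therefore stays bounded, which gives stability and $W<\infty$.\hfill$\square$

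\section{Appendix: Proof of Theorem \ref{t2}}\label{p2}

We work in the stationary regime, in reduced units. Thus $\beta=\Lambda W$ and $\beta_f=\Lambda W_f$.

\subsection{Useful Links}

For a link $x\to y$, let $\varphi(x,y)$ be the fraction, among the forms unknown to $y$, of those known to $x$. Let $h=K-\dim V_y$ and $e=\dim(V_x+V_y)-\dim V_y$. Counting annihilators gives $\varphi=(1-q^{-e})/(1-q^{-h})$, while a packet is useful with probability $1-q^{-e}$.

Charge $1/(1-q^{-h})$ for each useful packet received at codimension $h$. A peer is charged at most $K+2$ in all. Rate conservation gives
\begin{equation}\label{cons}
S^{-2}\,\E\sum_{x\to y}m|x-y|^{-\alpha}\varphi(x,y)\le\Lambda(K+2).
\end{equation}
We claim that, summing over links between peers,
\begin{equation}\label{waste}
S^{-2}\,\E\sum_{x\to y}\big(1-\varphi(x,y)\big)\le\Lambda L+ML^{0.96}\beta+1.
\end{equation}

Call a site \emph{well supplied} at time $n$ if two conditions hold. Its core contains at least $L^{0.55}$ peers. For each $\mu$, its cell contains fewer than $L^{0.5}$ peers of age above $1$ that do not know $\mu$. By Proposition~\ref{rule} and (P2), a site active at times $n-1$ and $n$ is well supplied. By Proposition~\ref{active} and convergence in total variation, a site is well supplied in the stationary regime with probability at least $1-M\varepsilon$.

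Let $\rho=L^{0.23}$, and let $y$ be a peer such that all sites within distance $2\rho$ are well supplied. If $|x-y|>\rho$, the disc $B(x,|x-y|)$ contains a disc of diameter $\rho$ touching $y$. That disc contains at least $c\rho^2L^{0.55}>2L$ peers, so $x$ does not link to $y$.

For each $\mu$, at most $M\rho^2L^{0.5}=ML^{0.96}$ senders of $y$ therefore have age above $1$ and do not know $\mu$. Averaging over the forms unknown to $y$ gives the middle term of \eqref{waste}. Senders of age at most $1$ give the first term.

The remaining receivers have mean density at most
\[
M\Lambda L^2(\rho^2\varepsilon)^{1/2}+\Lambda\int_{L^2}^\infty\PP(\Theta>t)\,dt,
\]
where Cauchy--Schwarz was used for those of age at most $L^2$. By \eqref{tail2} this is less than $1/(8L)$. With \eqref{deg}, this proves \eqref{waste}.

\subsection{The UDP Case}

A population of $k$ peers has at least $L(k-L)$ links. Combining \eqref{cons} and \eqref{waste},
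\[
m\big(L\beta-L^2S^{-2}-\Lambda L-ML^{0.96}\beta-1\big)\le\Lambda(K+2).
\]
Since $mL=\kappa K$ and $W_f=1/\kappa$, this gives $W/W_f\le1+\kappa+o(1)$. Choose $\kappa\le\eta/2$.

Conversely, every peer needs $K$ packets, so $\Lambda KS^2\le mL(\beta S^2+1)$. This is $W/W_f\ge1-1/P_f$.

\subsection{The TCP Case}

Formula \eqref{fluid} reads $2m\sqrt{\pi L\beta_f}=K/W_f$.

For the upper bound, we may assume $W\ge W_f$. Then $\beta S^2\ge L^2$, and the right side of \eqref{waste} is $o(L\beta)$. Tile the torus by squares of side $\ell$ between $\sqrt{2L/\beta}$ and $2\sqrt{2L/\beta}$. The $k$ peers of a square have at least $L(k-L)$ outgoing links of length at most $\sqrt2\,\ell\le4\sqrt{L/\beta}$.

Such links thus have mean density at least $L\beta/2$. By \eqref{waste}, their values of $\varphi$ sum to at least $L\beta/4$ per unit area on average. By \eqref{cons}, $m\sqrt L\,\beta^{3/2}\le17\Lambda K$. Hence $(W/W_f)^{3/2}\le34\sqrt\pi<64$.

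For the lower bound, suppose that $W\le W_f/16$ and put $t=W_f/8$. A typical peer finishes within time $t$ with probability at least $1/2$. Its expected number of packets in that time is then at least $K/2$.

Its possible senders are the nodes present at its arrival and the other arrivals of the next $t$ time units. They are independent of its uniform position, and have mean density $\beta'=\beta+S^{-2}+\Lambda t\le\beta_f/4$. By \eqref{deg}, its expected reception rate is at most $m(8L/r+2\pi r\beta')$ for any $r>0$. The best $r$ gives $8m\sqrt{\pi L\beta'}\le2K/W_f$. So its expected number of packets within time $t$ is at most $K/4$, a contradiction.\hfill$\square$

\section{Appendix: Proof of Theorem \ref{t3}}\label{p3}

Fix $L$ and $K$, and let $S\to\infty$ in reduced units. Shift the stationary torus system by a uniform vector and extend it periodically to the plane. Mark each arrival by its $K$ successive subspaces and the ages at which it acquires them.

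By \eqref{tail2}, the mark distributions are tight and the latencies are uniformly integrable. Along a subsequence, the marked point processes therefore converge to a translation invariant marked Poisson rain. The latency bounds pass to the limit, and the seed escapes to infinity.

Again by \eqref{tail2}, the largest age of a peer in a bounded region has a tail smaller than any power, uniformly in $S$. The limit almost surely has no jump at a given time. So the finite-dimensional distributions of $\Phi_t$ converge. To pass to the limit in the martingale identity, it suffices to show that $\cG f$ is almost surely continuous at the limit and uniformly integrable along the subsequence.

\emph{Continuity.} A stationary point process is almost surely either empty or has infinitely many points in every open cone, because cones contain arbitrarily large discs. In the second case, the argument for \eqref{deg} shows that the links into a bounded set are determined by finitely many points. There are no ties between distances, since positions come from a Poisson process. So $\cG f$ is continuous at the limit configuration. It is also continuous at the empty configuration, near which only arrivals contribute.

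\emph{Integrability.} Up to a constant, $|\cG f|$ is bounded by
\[
1+\sum_y\Big(8L+\sum_{x:\,0<|x-y|\le1}|x-y|^{-1}\Big),
\]
where $y$ ranges over the peers in the spatial support of $\psi$. If all peers involved have age at most $k$, this is at most the same expression evaluated on the seed and the rain of the last $k$ time units. The latter has $3/2$-norm $O(k^2)$, because $|x|^{-3/2}$ is locally integrable in the plane. H\"older's inequality and the tail of the largest age now bound the $5/4$-norm of $\cG f$ uniformly in $S$.

The limit is thus a seedless regime. It was constructed in reduced units, where $\lambda$, $F$ and $C$ do not appear. Changing units gives a regime for all their values, with the same ratio $W/W_f$.\hfill$\square$

\section{Appendix: Proof of Theorem \ref{t4}}\label{p4}

We return to the unit torus, and constants may now depend on all parameters. Fix $\mu$, and call a peer a \emph{member} if its subspace is $\ker\mu$. A member leaves at the instant it learns $\mu$, so it never passes $\mu$ on.

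For large $t_0$, set $t_{-1}=t_0$, $r_0=0$, and for $k\ge0$,
\[
t_{k+1}=t_k+t_k^{0.6},\qquad\rho_k=t_k^{-0.49},\qquad r_{k+1}=r_k+17\rho_k.
\]
Then $\sum_k\rho_k=O(t_0^{-0.09})$, so $r_k<1/8$ for all $k$.

With positive probability, all peers that arrive before $t_0$ are members at time $t_0$, and there is one in each square of a grid of mesh at most $t_0^{-1/2}$. Indeed, they may arrive one at a time and each collect $\ker\mu$, while all packets of the seed fall in $\ker\mu$. Condition on such a state.

With probability tending to $1$ as $t_0\to\infty$, the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] Every disc of diameter $\rho_k$ contains more than $L$ arrivals prior to $t_k$.
\item[(ii)] No disc of radius $15\rho_k$ contains four arrivals of $(t_{k-1},t_{k+1}]$.
\end{itemize}
Property (i) follows from the grid when $t_k\le2t_0$, and afterwards fails with probability $O(t_ke^{-ct_k^{0.02}})$. Property (ii) fails with probability $O(t_k^{2.4}\rho_k^6)=O(t_k^{-0.54})$, and these terms sum to $O(t_0^{-0.14})$.

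Let $H_k$ be the following statement: at time $t_k$, no peer that arrived at distance more than $r_k$ from the seed has ever known $\mu$, and those among them that arrived by $t_{k-1}$ are members. Then $H_0$ holds. Assume $H_k$, (i) and (ii).

Let $\Omega$ be the region at distance more than $r_k+16\rho_k$ from the seed. Suppose that some peer of $\Omega$ learns $\mu$ by time $t_{k+1}$, and let $x_0$ be the first. Until then nobody leaves $\Omega$. By (i), a peer within distance $d$ of $\Omega$ has, until then, all its senders within distance $d+\rho_k$.

Trace the transmissions of $\mu$ backward from $x_0$. We find distinct senders $x_1,\dots,x_4$ within distances $\rho_k$, $3\rho_k$, $7\rho_k$ and $15\rho_k$ of $x_0$. Each lies at distance more than $r_k$ from the seed, and so learned $\mu$ after $t_k$. None was a member, so all four arrived after $t_{k-1}$. This contradicts (ii). Hence nobody in $\Omega$ learns $\mu$ by time $t_{k+1}$.

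Now consider a peer beyond distance $r_{k+1}$ that arrived in $(t_{k-1},t_k]$. During $[t_k,t_{k+1}]$, its $L\ge3$ senders lie within $\rho_k$ of it, hence in $\Omega$. By (ii), at most two of them arrived after $t_{k-1}$, so one is a member. The peer thus receives uniform vectors of $\ker\mu$ at a rate bounded below. It becomes a member by time $t_{k+1}$, except with probability $O(e^{-ct_k^{0.6}})$. If all such peers do, then $H_{k+1}$ holds.

These exceptional probabilities, summed over the peers and over $k$, tend to $0$ as $t_0\to\infty$. So with positive probability all $H_k$ hold. On that event, no peer at distance more than $1/8$ from the seed ever leaves, and the population grows linearly.\hfill$\square$

\end{document}
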